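# Learning Grammars by Concept Arithmetic: With Substitution Tests, One Forbidden Poset Suffices

Claude

*Autonomous unpublished manuscript*

**Abstract.** H. Leiß [16] has asked what syntactic analysis in the concept lattice $\mathcal B(L)$ of a language $L$ amounts to, especially if $L$ is not context-free. We show that it gives a polynomial-time learning algorithm as soon as $\mathcal B(L)$ omits some fixed finite poset. The learner receives labelled examples of bounded length from an arbitrary distribution. It may also use substitution tests, which ask whether a word fits all contexts shared by a few other words. It returns a conjunctive grammar which, with high probability and up to a small error, accepts only words of $L$ and covers every context-free subset of $L$ that has a grammar of a given size. No finite context property is needed, and $L$ need not be context-free. Under standard cryptographic assumptions, the forbidden poset cannot be dropped, and for general $L$ the tests cannot be replaced by membership queries.

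## 1 Introduction

Distributional analysis, as proposed by Harris [11], groups the expressions of a language according to where they can replace each other. Let $L\subseteq\Sigma^*$. A *context* $c=(u,v)$ *accepts* the word $x$ if $c\odot x:=uxv$ belongs to $L$. For a set $A$ of words and a set $C$ of contexts, put

$$A^\triangleright=\{c\mid c\odot x\in L\text{ for all }x\in A\},\qquad C^\triangleleft=\{x\mid c\odot x\in L\text{ for all }c\in C\}.$$

The word sets $A=A^{\triangleright\triangleleft}$ are the *concepts* of $L$. They form a complete lattice $\mathcal B(L)$ with a product $A\circ B=(AB)^{\triangleright\triangleleft}$ (Clark [4]). By a *substitution test* we mean the question whether $x\in Y^{\triangleright\triangleleft}$, for a word $x$ and a finite set $Y$ of words. It asks whether $x$ can stand wherever all the words of $Y$ can.

Clark [5], Yoshinaka [22] and Leiß [16] learn context-free grammars with the *finite context property* (FCP), in which the concept of each nonterminal is $C^\triangleleft$ for a finite set $C$. Kanazawa and Yoshinaka [12, 13] also admit Boolean and regular operations on such sets. These algorithms identify $L$ in the limit from an enumeration and membership queries. They have to wait until the defining contexts occur in the data, and they assume a grammar for $L$ of a special kind. Leiß closes his paper by asking for a syntactic analysis by "concept arithmetic", carried out in $\mathcal B(L)$ itself, in particular when $L$ is not context-free.

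We give such an analysis and show that it can be learned efficiently. Our only assumption on $L$ is that some finite poset does not embed into $\mathcal B(L)$. Equivalently, $L$ has finite *breadth*: there is a bound $d$ on the number of words none of which lies in the concept spanned by the others. This holds for the regular and the substitutable languages, the Dyck language, the palindromes, the marked copy language, and some inherently ambiguous languages (Appendix 1). It also holds for a context-free language whose nonterminals cannot be defined in any of the above ways (Appendix 2).

Fix $d$. Let $L$ be any language of breadth at most $d$, and let $D$ be any probability distribution on the non-empty words of length at most $\ell$. We prove the following.

(i) From labelled examples and substitution tests on their subwords, one can compute a conjunctive grammar $H$ such that, with probability at least $1-\delta$,
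$$D(L(H)\setminus L)\le\varepsilon\qquad\text{and}\qquad D(L(G)\setminus L(H))\le\varepsilon$$
for *every* grammar $G$ in Chomsky normal form (CNF) with at most $n$ nonterminals and $L(G)\subseteq L$. The time is polynomial in $n,\ell,|\Sigma|,1/\varepsilon$ and $\log(1/\delta)$ (Theorem 2). In particular, the context-free languages of breadth at most $d$ are PAC learnable [21] with substitution tests.

(ii) If the learner can calculate in $\mathcal B(L)$, then no labels are needed, and $L(H)\subseteq L$ holds without exception (Theorem 1).

(iii) Under the cryptographic assumptions of Angluin and Kharitonov [2], the class of all context-free languages cannot be learned in polynomial time, even with both substitution tests and membership queries (Theorem 3). Under the same assumptions, (i) fails for $d=32$ if membership queries take the place of the tests (Theorem 4).

A substitution test speaks about all contexts, and by Theorem 4 it is a real addition to membership queries. The languages in that theorem are not required to have small context-free grammars themselves. We leave open whether membership queries suffice for those that do.

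The difficulty in (i) is to choose few nonterminals. If we take all concepts spanned by subwords of the sample, the grammar may be larger than the sample, and its agreement with the sample proves nothing. If we take the concepts spanned by a small sample, we approximate each nonterminal of $G$, but the approximations need not satisfy the rules of $G$. Closing them under products and joins may give exponentially many concepts.

We proceed by word length instead. Each word gets a single *value* in the lattice, the meet of everything the grammar built so far says about its factorizations. The nonterminals for length $i$ are the joins of the values of fresh random subwords of length $i$. Their number does not depend on the number of nonterminals for shorter words. Among them are approximations from below to every nonterminal of every $G$, and the errors made at different lengths only add up.

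Earlier polynomial bounds on both time and data in distributional learning mostly concern grammars whose nonterminals are tied to single congruence classes [6, 7, 15], or they restrict the distribution [20]. Several of our tools are known.

- The meet over all factorizations comes from Clark's lattice grammars [4].
- Substitution tests are the implication queries of formal concept analysis [9]. The polynomial size of concept lattices of bounded breadth is studied in [1].
- Lemma 4 is the usual sample compression argument [8].
- Rounding layer by layer has been used for monotone branching programs, where the values form a chain and the input is read in a fixed order [10, 17].
- Breadth plays a role similar to that of the inference dimension in learning with comparison queries [14].

## 2 Concepts and breadth

We write $\lambda$ for the empty word, $x^R$ for the reversal of $x$, and $\mathrm{Sub}(E)$ for the set of subwords (factors) of the words in $E$. From [16], Section 2, we use that $\cdot^{\triangleright\triangleleft}$ is a closure operator, that $L$ is a concept, and that

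$$(A^{\triangleright\triangleleft}B^{\triangleright\triangleleft})^{\triangleright\triangleleft}=(AB)^{\triangleright\triangleleft}\qquad\text{for all }A,B\subseteq\Sigma^*.\tag{1}$$

### 2.1 The lattice $\mathcal B(K,L)$ of concepts relative to $K$

For $K\subseteq\Sigma^*$, let
$$\mathcal B(K,L):=\{X\cap K\mid X\in\mathcal B(L)\}.$$
This is the lattice $\mathcal B(K,L,F)$ of [16] in which $F$ consists of all contexts. Its elements are the closed sets of the operator $\mathrm{cl}(Y):=Y^{\triangleright\triangleleft}\cap K$ on the subsets of $K$. We use the operations

$$X\wedge Y:=X\cap Y,\qquad X\vee Y:=\mathrm{cl}(X\cup Y),\qquad X\circ_KY:=\mathrm{cl}(XY\cap K).$$

The empty meet is $K$ and the empty join is $\mathrm{cl}(\emptyset)$. The product $\circ_K$ differs from the relativized product of [4, 16], since it ignores concatenations outside $K$. It is total, and we shall not need it to be associative. For $K=\Sigma^*$ we get back $\mathcal B(L)$ and $\circ$.

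### 2.2 Languages of finite breadth

**Definition 1.** Words $x_1,\dots,x_k$ are *independent* for $L$ if there are contexts $c_1,\dots,c_k$ with
$$c_i\odot x_j\in L\iff i\ne j.\tag{2}$$
The *breadth* of $L$ is the supremum of all $k$ for which there are $k$ independent words.

Throughout, a bound $d$ on the breadth is an integer $d\ge1$.

**Lemma 1.** *Let $L$ have breadth at most $d$, and let $K\subseteq\Sigma^*$. Every finite join in $\mathcal B(K,L)$ equals the join of at most $d$ of its members. The same holds for finite meets.*

*Proof.* Suppose that no member can be omitted from $X_1\vee\dots\vee X_k$. Then for each $i$ there is a word $x_i\in X_i$ outside $(\bigcup_{j\ne i}X_j)^{\triangleright\triangleleft}$. So some context $c_i$ rejects $x_i$ and accepts all words of the $X_j$ with $j\ne i$. This gives (2), hence $k\le d$.

Suppose that no member can be omitted from $X_1\wedge\dots\wedge X_k$. Then for each $i$ there is a word $x_i\in K\setminus X_i$ that belongs to all $X_j$ with $j\ne i$. Since $X_i=X_i^{\triangleright\triangleleft}\cap K$, some $c_i\in X_i^\triangleright$ rejects $x_i$. Again (2) holds, and $k\le d$. ∎

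A poset $Q$ *embeds* into $\mathcal B(L)$ if there is a map $e$ with $p\le q\iff e(p)\subseteq e(q)$. Otherwise $\mathcal B(L)$ *omits* $Q$.

**Proposition 1.** *If $\mathcal B(L)$ omits a poset with $k$ elements, then $L$ has breadth less than $k$. If $L$ has breadth at most $d$, then $\mathcal B(L)$ omits the poset of all subsets of $\{0,\dots,d\}$.*

*Proof.* If $x_1,\dots,x_k$ are independent, then $x_j\in\{x_i\mid i\in I\}^{\triangleright\triangleleft}$ holds exactly for $j\in I$. So the power set of a $k$-element set embeds into $\mathcal B(L)$. Every poset with $k$ elements embeds into this power set, by $q\mapsto\{p\mid p\le q\}$.

Conversely, let $e$ embed the power set of $I=\{0,\dots,d\}$. The concept $e(I\setminus\{i\})$ contains $e(\{j\})$ exactly when $j\ne i$. So no member can be omitted from $e(\{0\})\vee\dots\vee e(\{d\})$. By Lemma 1, the breadth exceeds $d$. ∎

**Corollary 1.** *If $L$ has breadth at most $d$ and $K$ is finite, then $\mathcal B(K,L)$ has at most $(|K|+1)^d$ elements. They can be listed using at most $(|K|+1)^{d+1}$ substitution tests, each on at most $d+1$ words of $K$.*

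*Proof.* Each element $X$ is the join of the sets $\mathrm{cl}(\{x\})$ with $x\in X$. By Lemma 1, $X=\mathrm{cl}(Y)$ for some $Y\subseteq K$ with $|Y|\le d$. Test each $x\in K$ against each such $Y$. ∎

Given this list, $\mathrm{cl}(Y)$ is the least listed set that contains $Y$. So $\wedge$, $\vee$ and $\circ_K$ can be computed in polynomial time without further tests.

Lemma 1 also relates breadth to the FCP. On the words of length at most $\ell$, every concept is a finite meet of sets $\{c\}^\triangleleft$, so it is defined there by at most $d$ contexts. But these contexts may change with $\ell$, and they need not occur in the examples.

### 2.3 Grammars that are valid in $\mathcal B(L)$

By a *grammar* we mean a conjunctive grammar in binary form [19] with a set of start symbols. Its rules are
$$A\to a\qquad\text{and}\qquad A\to B_1C_1\,\&\,\cdots\,\&\,B_kC_k\quad(k\ge1).$$
By a rule of the second kind, $A$ derives $x$ if for each $j$ there is a factorization $x=yz$ such that $B_j$ derives $y$ and $C_j$ derives $z$. The CNF-grammars are those in which always $k=1$. We write $L(G,A)$ for the set of words that $A$ derives, and $L(G)$ for the union of these sets over the start symbols.

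The CYK algorithm decides $x\in L(G)$ in time polynomial in $|x|$ and the size of $G$. Our grammars do not generate $\lambda$, and we disregard $\lambda$ when we speak of a grammar for a language.

**Definition 2.** A grammar is *valid in $\mathcal B(L)$* if one can assign concepts $X_A$ to its nonterminals such that

(i) $a\in X_A$ for each rule $A\to a$,

(ii) $\bigcap_j(X_{B_j}\circ X_{C_j})\subseteq X_A$ for each rule $A\to B_1C_1\,\&\cdots\&\,B_kC_k$,

(iii) $X_S\subseteq L$ for each start symbol $S$.

For fixed $d$, let $\mathcal G(n)$ be the set of grammars with nonterminals $1,\dots,n$ whose branching rules have exactly $d$ conjuncts, repetitions allowed. Counting the possible rules and start symbols gives
$$|\mathcal G(n)|\le2^{g(n)},\qquad\text{where }g(n):=n\,(n^{2d}+|\Sigma|+1).\tag{3}$$

**Proposition 2.**

*(i) If $G$ is valid in $\mathcal B(L)$, then $L(G)\subseteq L$.*

*(ii) Every CNF-grammar $G$ with $L(G)\subseteq L$ is valid in $\mathcal B(L)$.*

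*(iii) Let $L$ have breadth at most $d$. If $G$ is valid and has at most $n$ nonterminals, then $L(G)\subseteq L(G')$ for some valid $G'\in\mathcal G(n)$.*

*Proof.* (i) By induction on word length, $L(G,A)\subseteq X_A$.

(ii) Put $X_A:=L(G,A)^{\triangleright\triangleleft}$. For a rule $A\to BC$, equation (1) gives $X_B\circ X_C=(L(G,B)L(G,C))^{\triangleright\triangleleft}\subseteq X_A$. Since $L$ is a concept, $X_S\subseteq L$.

(iii) By Lemma 1, in each branching rule we can keep between one and $d$ conjuncts without changing the meet in Definition 2(ii). Dropping conjuncts can only enlarge the language. Then repeat conjuncts and add unused nonterminals as needed. ∎

## 3 Grammars of sampled concepts

In this section, $L$ has breadth at most $d$. We fix a length $\ell$, a set $K\subseteq\Sigma^*$ closed under subwords, and a set $R\subseteq K\setminus L$ of words that are to be rejected. We shall use two cases: $K=\Sigma^*$, and $K$ the set of subwords of a sample.

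**Definition 3.** Let $Z=(Z_1,\dots,Z_\ell)$, where each $Z_i$ is a sequence of $t$ words from $K$ of length at most $\ell$. By induction on $i=1,\dots,\ell$, we define a *value* $\pi(x)\in\mathcal B(K,L)$ for each $x\in K$ of length $i$, and then a finite set $V_i\subseteq\mathcal B(K,L)$.

For a letter $a\in K$, put $\pi(a):=\mathrm{cl}(\{a\})$. For $i>1$, put
$$\pi(x):=\bigwedge\{B\circ_KC\mid x=yz,\ y,z\ne\lambda,\ \pi(y)\subseteq B\in V_{|y|},\ \pi(z)\subseteq C\in V_{|z|}\}.\tag{4}$$
The set $V_i$ consists of $K$ and of all joins of at most $d$ values $\pi(x)$ with $x\in\mathrm{Sub}(Z_i)$ and $|x|=i$.

The grammar $H(K,R,Z)$ has a nonterminal $(A,i)$ for each $i\le\ell$ and $A\in V_i$. It is a start symbol if $A\cap R=\emptyset$. The rules are

$$
\begin{aligned}
(A,1)&\to a&&\text{if }a\in A,\\
(A,i)&\to(B_1,p_1)(C_1,i-p_1)\ \&\cdots\&\ (B_d,p_d)(C_d,i-p_d)&&\text{if }\textstyle\bigwedge_{j}(B_j\circ_KC_j)\subseteq A.
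\end{aligned}
$$

The number of nonterminals is at most
$$N:=\ell\,\big((t\ell+1)^d+1\big),\tag{5}$$
however large $K$ is. The values of words of length $i$ depend on $Z_1,\dots,Z_{i-1}$, but not on $Z_i$. We write $H$ for $H(K,R,Z)$.

**Lemma 2.** *Let $x\in K$ have length $i$, where $1\le i\le\ell$. Then $x\in\pi(x)$, and $(A,i)$ derives $x$ if and only if $\pi(x)\subseteq A$. In particular, $L(H)\cap R=\emptyset$.*

*Proof.* A nonterminal $(A,i)$ derives only words of length $i$. We use induction on $i$; the case $i=1$ is clear.

Let $i>1$. The factors $y,z$ of $x$ lie in $K$. For each term $B\circ_KC$ in (4), induction gives $y\in B$ and $z\in C$, so $x\in BC\cap K$. Hence $x\in\pi(x)$.

Also by induction, the terms in (4) come from exactly those conjuncts $(B,p)(C,i-p)$ that apply to $x$. So if a rule for $(A,i)$ derives $x$, then $\pi(x)\subseteq\bigwedge_j(B_j\circ_KC_j)\subseteq A$.

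Conversely, the family in (4) is finite, and it is non-empty because each $V_p$ contains $K$. By Lemma 1, $\pi(x)$ is the meet of $d$ of its terms, repetitions allowed. If $\pi(x)\subseteq A$, the corresponding conjuncts form a rule for $(A,i)$ that derives $x$.

Finally, if a start symbol $(A,i)$ derives $x\in K$, then $x\in\pi(x)\subseteq A$, so $x\notin R$. ∎

We next approximate an arbitrary $Y\in\mathcal B(K,L)$ from below. For $w\in K$ and $i\le\ell$, put

$$J_{Y,i}(w):=\bigvee\{\pi(x)\mid x\in\mathrm{Sub}(w),\ |x|=i,\ \pi(x)\subseteq Y\},\qquad Y^{(i)}:=\bigvee_{z\in Z_i}J_{Y,i}(z).$$

Then $Y^{(i)}\subseteq Y$. Moreover, $Y^{(i)}$ is a finite join of values of words of length $i$ in $\mathrm{Sub}(Z_i)$. By Lemma 1, $Y^{(i)}\in V_i$, although $V_i$ was built without knowledge of $Y$.

We say that $w$ is *missed at* $(Y,i)$ if $J_{Y,i}(w)\not\subseteq Y^{(i)}$. If $w$ is not missed at $(Y,i)$, then each subword $x$ of $w$ of length $i$ satisfies
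$$\pi(x)\subseteq Y\ \Longrightarrow\ \pi(x)\subseteq Y^{(i)}.\tag{6}$$

**Lemma 3.** *Let $G$ be valid in $\mathcal B(L)$ with concepts $X_A$, and put $Y_A:=X_A\cap K$. Let $w\in K\cap L(G)$ with $|w|\le\ell$. If $w$ is not missed at any $(Y_A,i)$, then $w\in L(H)$.*

*Proof.* We show by induction on $|x|$ that $\pi(x)\subseteq Y_A$ whenever $x\in\mathrm{Sub}(w)\cap L(G,A)$.

If $x$ is a letter, then $x\in Y_A$, and $Y_A$ is closed.

Otherwise $x$ is derived by a rule $A\to B_1C_1\,\&\cdots\&\,B_kC_k$. Fix $j$, and write $x=yz$ with $y\in L(G,B_j)$ and $z\in L(G,C_j)$. Put $B:=Y_{B_j}^{(|y|)}\in V_{|y|}$ and $C:=Y_{C_j}^{(|z|)}\in V_{|z|}$. By induction and (6), $\pi(y)\subseteq B$ and $\pi(z)\subseteq C$. So $B\circ_KC$ is a term in (4). Since $B\subseteq X_{B_j}$ and $C\subseteq X_{C_j}$, we get
$$\pi(x)\subseteq B\circ_KC\subseteq(X_{B_j}\circ X_{C_j})\cap K.$$
This holds for all $j$, so $\pi(x)\subseteq X_A\cap K=Y_A$.

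Now let $S$ be a start symbol of $G$ that derives $w$. By (6), $\pi(w)\subseteq Y_S^{(|w|)}\subseteq L$. Hence $(Y_S^{(|w|)},|w|)$ is a start symbol of $H$, and it derives $w$ by Lemma 2. ∎

Let $P$ be a distribution on the non-empty words of $K$ of length at most $\ell$. From now on, all $t\ell$ words of $Z$ are drawn independently from $P$.

**Lemma 4.** *Fix $Y\in\mathcal B(K,L)$, $i\le\ell$ and $0<\eta<1$, and let $t\ge d$. The probability that the set of words missed at $(Y,i)$ has $P$-measure greater than $\eta$ is at most $t^d(1-\eta)^{t-d}$.*

*Proof.* Condition on $Z_1,\dots,Z_{i-1}$. Then $J:=J_{Y,i}$ is a fixed function, and the words $z_1,\dots,z_t$ of $Z_i$ are still independent with distribution $P$.

For a set $I$ of $d$ indices, put $U_I:=\bigvee_{s\in I}J(z_s)$. Call $I$ *bad* if
$$P\{w\mid J(w)\not\subseteq U_I\}>\eta\qquad\text{and}\qquad J(z_s)\subseteq U_I\ \text{ for all }s\notin I.$$
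Conditioning on the $z_s$ with $s\in I$ shows that $I$ is bad with probability at most $(1-\eta)^{t-d}$.

By Lemma 1, $Y^{(i)}=U_I$ for some $I$. If the missed words have measure greater than $\eta$, this $I$ is bad. There are at most $t^d$ sets $I$. ∎

Given $n\ge1$ and $0<\varepsilon,\delta<1$, we choose
$$\eta:=\frac{\varepsilon}{2n\ell},\qquad t:=\left\lceil\Big(\frac{4d}{\eta}\Big)^2+\frac2\eta\Big(g(n)+\ln\frac{2n\ell}{\delta}\Big)\right\rceil.\tag{7}$$

**Proposition 3.** *With probability at least $1-\delta/2$, every grammar $G$ with at most $n$ nonterminals that is valid in $\mathcal B(L)$ satisfies $P(L(G)\setminus L(H))\le\varepsilon/2$.*

*Proof.* By Proposition 2(iii), it suffices to consider the valid grammars in $\mathcal G(n)$. Fix an assignment of concepts for each of them. By (3), this gives at most $2^{g(n)}n\ell$ pairs $(Y_A,i)$, and they do not depend on $Z$.

From (7) we get
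$$d\le\frac t4,\qquad d\ln t\le d\sqrt t\le\frac{\eta t}4,\qquad \frac{\eta t}2\ge g(n)+\ln\frac{2n\ell}{\delta}.$$
Therefore
$$t^d(1-\eta)^{t-d}\le e^{\eta t/4-3\eta t/4}\le e^{-g(n)}\,\frac{\delta}{2n\ell}.$$
By Lemma 4, with probability at least $1-\delta/2$, the missed words have measure at most $\eta$ for each of these pairs.

By Lemma 3, a word of $L(G)\setminus L(H)$ in the support of $P$ is missed at one of the $n\ell$ pairs that belong to $G$. Hence $P(L(G)\setminus L(H))\le n\ell\eta=\varepsilon/2$. ∎

### 3.1 Learning by calculation in $\mathcal B(L)$

A *calculator for $\mathcal B(L)$* is an oracle that provides names for $L$, for the least and the greatest concept, and for the concepts $\{a\}^{\triangleright\triangleleft}$ of the letters. Given names for $X$ and $Y$, it returns names for $X\circ Y$, $X\vee Y$ and $X\wedge Y$, and it decides whether $X\subseteq Y$. Each call counts as one step.

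**Theorem 1.** *Fix $d$. Let $L$ be any language of breadth at most $d$, and let $D$ be any distribution on the non-empty words of length at most $\ell$. Given a calculator for $\mathcal B(L)$ and unlabelled examples from $D$, one can compute, in time polynomial in $n,\ell,|\Sigma|,1/\varepsilon,\log(1/\delta)$, a grammar $H$ with the following properties.*

*(i) $H$ is valid in $\mathcal B(L)$, and hence $L(H)\subseteq L$.*

*(ii) With probability at least $1-\delta$, we have $D(L(G)\setminus L(H))\le\varepsilon$ for all grammars $G$ with at most $n$ nonterminals that are valid in $\mathcal B(L)$.*

*Proof.* Take $K=\Sigma^*$, $R=\Sigma^*\setminus L$ and $P=D$, and let $H=H(K,R,Z)$. The assignment $(A,i)\mapsto A$ shows that $H$ is valid, and Proposition 3 gives (ii).

To build the sets $V_i$ we need $\pi$ only on the at most $t\ell^3$ non-empty subwords of $Z$. Each value is a meet of at most $N^2$ products. There are at most $g(N)$ candidates for rules and start symbols, and each is decided by $O(d)$ calls. By (3), (5) and (7), these numbers are polynomial. ∎

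In particular, $D$ may be concentrated on $L$, so that the learner sees positive examples only.

### 3.2 Learning with substitution tests

A calculator can compare concepts whose members the learner has never seen. We now replace it by substitution tests on the subwords of a sample. The grammar then rejects the negative examples of the sample, but possibly not all words outside $L$. This is enough, because the bound (5) does not depend on $K$.

---

Let $L$ have breadth at most $d$. The input is $n,\ell,\varepsilon,\delta$. Define $t$ by (7) and $N$ by (5). Let $m$ be the least power of two with
$$m\ge\frac2{\varepsilon^2}\Big(g(n)+g(N)+1+\ln\frac2\delta\Big).$$

1. Draw a sequence $E$ of $m$ examples from $D$, each labelled by whether it is in $L$. Let $R$ be the set of negative examples, and put $K:=\mathrm{Sub}(E)$.
2. List $\mathcal B(K,L)$ by the substitution tests of Corollary 1.
3. Draw $Z_1,\dots,Z_\ell$, each of $t$ words, uniformly and with replacement from the sequence $E$.
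4. For $i=1,\dots,\ell$, compute $\pi$ on the words of $K$ of length $i$, and then $V_i$.
5. Return $H:=H(K,R,Z)$.

---

**Table 1.** Grammar inference with substitution tests

**Theorem 2.** *Fix $d$. Let $L$ be any language of breadth at most $d$, and let $D$ be any distribution on the non-empty words of length at most $\ell$. The algorithm of Table 1 runs in time polynomial in $n,\ell,|\Sigma|,1/\varepsilon,\log(1/\delta)$. With probability at least $1-\delta$, its output satisfies*

*(i) $D(L(H)\setminus L)\le\varepsilon$, and*

*(ii) $D(L(G)\setminus L(H))\le\varepsilon$ for all grammars $G$ with at most $n$ nonterminals that are valid in $\mathcal B(L)$.*

*The grammars in (ii) include all CNF-grammars with at most $n$ nonterminals and $L(G)\subseteq L$.*

*Proof.* The numbers $t$, $N$ and $m$ are polynomially bounded, and $|K|\le m\ell^2+1$. By Corollary 1, the list of $\mathcal B(K,L)$ and each operation on it take polynomial time. Steps 4 and 5 need polynomially many operations, as in Theorem 1.

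Let $P$ be the empirical distribution of $E$. Let $\mathcal T$ be the family of all sets $L(H')\setminus L$ and $L(G)\setminus L(H')$ with $G\in\mathcal G(n)$ and $H'\in\mathcal G(N)$.

*Claim 1.* With probability at least $1-\delta/2$, all $T\in\mathcal T$ satisfy $D(T)\le P(T)+\varepsilon/2$.

*Proof of Claim 1.* The family $\mathcal T$ does not depend on $E$, and it has at most $2^{g(n)+g(N)+1}$ members. By Hoeffding's inequality, each member violates the bound with probability at most $e^{-m\varepsilon^2/2}$. The claim follows from the choice of $m$.

*Claim 2.* With probability at least $1-\delta/2$, all valid $G\in\mathcal G(n)$ satisfy $P(L(G)\setminus L(H))\le\varepsilon/2$.

*Proof of Claim 2.* Condition on $E$. Then $K$, $R$ and $P$ are fixed, and the words of $Z$ are drawn independently from $P$. Apply Proposition 3.

Suppose that the events of both claims occur. After renaming nonterminals and adding unused ones, $H$ belongs to $\mathcal G(N)$. By Lemma 2, $H$ accepts no negative example, so $P(L(H)\setminus L)=0$. Now Claim 1 gives (i).

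The two claims together give (ii) for the valid $G\in\mathcal G(n)$, and Proposition 2(iii) extends this to all valid $G$ with at most $n$ nonterminals. The last assertion is Proposition 2(ii). ∎

The degree of the polynomial is $O(d^4)$; we have not tried to reduce it. All tests can be asked at once, after the examples have been drawn.

Call a class of context-free languages *PAC learnable in polynomial time* with a given kind of query if there is an algorithm with the following property. Let $L$ be in the class and have a CNF-grammar with at most $n$ nonterminals, and let $D$ be as above. From labelled examples and queries, the algorithm finds with probability at least $1-\delta$ a hypothesis whose error under $D$ is at most $\varepsilon$. The running time and the time to evaluate the hypothesis are polynomial in $n,\ell,|\Sigma|,1/\varepsilon,1/\delta$.

**Corollary 2.** *For every finite poset $Q$, the context-free languages whose concept lattice omits $Q$ are PAC learnable in polynomial time with substitution tests.*

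*Proof.* By Proposition 1, their breadth is bounded. Apply Theorem 2 with $\varepsilon/2$ in place of $\varepsilon$, and take for $G$ a CNF-grammar of $L$. ∎

## 4 The role of the two assumptions

We use the following theorem of Angluin and Kharitonov [2]. Assume

**(C)** one of the following problems is intractable: testing quadratic residuosity modulo a composite, inverting RSA, or factoring Blum integers.

Then neither context-free grammars nor Boolean formulas can be predicted in polynomial time from random examples and membership queries. In particular, neither class is PAC learnable in polynomial time with membership queries, whatever efficiently evaluable hypotheses are allowed.

### 4.1 Some poset has to be forbidden

**Theorem 3.** *Under (C), the class of all context-free languages is not PAC learnable in polynomial time with substitution tests and membership queries.*

*Proof.* Let $M\subseteq\Gamma^*$ be context-free, where $0,1\in\Gamma$. Take a new letter $\#$, and put $\Sigma:=\Gamma\cup\{\#\}$ and
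$$L:=M\cup\{\#u\mid u\in\Sigma^*,\ u\ne u^R\}.$$
Then $L$ has a CNF-grammar of size polynomial in $|\Gamma|$ and the size of a grammar for $M$.

Let $Y\subseteq\Sigma^*$ be finite and $x\notin Y$. Choose $k$ greater than the length of every word in $Y\cup\{x\}$. For $y\in Y\cup\{x\}$, the word $x^R10^k1y$ contains exactly one occurrence of $0^k$, so it is a palindrome if and only if $y=x$. Hence the context $(\#x^R10^k1,\lambda)$ accepts all of $Y$ and rejects $x$.

It follows that $Y^{\triangleright\triangleleft}=Y$ for every finite $Y$. So substitution tests for $L$ can be answered without any knowledge of $M$. A membership query for $L$ needs at most one for $M$. Labelled examples for $M$ are labelled examples for $L$, since $L\cap\Gamma^*=M$. A learner for $L$ would thus learn $M$ with membership queries alone, contrary to [2]. ∎

Together with Corollary 2, this decides every condition that can be stated by forbidden finite posets.

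**Corollary 3.** *Assume (C), and let $\mathcal Q$ be a set of finite posets. The context-free languages whose concept lattice omits all members of $\mathcal Q$ are PAC learnable in polynomial time with substitution tests if and only if $\mathcal Q\ne\emptyset$.*

### 4.2 Membership queries do not suffice

One might hope to answer a substitution test by trying polynomially many contexts. But a language can hide a simple subset behind other sentences, in such a way that the learner never finds the relevant contexts. In the next theorem the alphabet is part of the input, as it is in Theorem 2.

**Theorem 4.** *Under (C), no polynomial-time algorithm with labelled examples and membership queries achieves (i) and (ii) of Theorem 2 for all languages of breadth at most $32$. This holds even if any efficiently evaluable hypothesis is allowed and (ii) is required only for CNF-grammars.*

*Proof.* We use such an algorithm to learn a Boolean formula $f$ in $p$ variables.

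By Barrington's theorem [3], applied to a balanced form of $f$, there is a program of polynomial length over the group $S_5$ whose product is a fixed 5-cycle $\sigma$ if $f(z)=1$, and the identity otherwise. By inserting trivial instructions, we make it read the $p$ variables in order, $r$ times over. Here $r\ge2$ is a fixed polynomial in the size bound for $f$.

Put $q:=pr$. We thus have permutations $\gamma_{i,b}$, for $1\le i\le q$ and $b\in\{0,1\}$, such that the map $\gamma(b_1\cdots b_q):=\gamma_{1,b_1}\cdots\gamma_{q,b_q}$ satisfies
$$\gamma(z^r)=\sigma\iff f(z)=1.$$

Call the words in $\{0,1\}^q$ *blocks*. The blocks $z^r$ form a subspace $W$ of $\mathbb F_2^q$. A block is *good* if it equals $z^r$ for some $z$ with $f(z)=1$.

For blocks $y_1,\dots,y_m$, let $\langle y_1,\dots,y_m\rangle$ be their concatenation with each bit tagged by its position. This is a word of length $mq$ over an alphabet of $2mq$ letters, and we call such words *well-formed*. The number $m$ is chosen below. For linear forms $h_1,\dots,h_m$ on $\mathbb F_2^q$ that vanish on $W$, put

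$$
\begin{aligned}
M&:=\{\langle y_1,\dots,y_m\rangle\mid\gamma(y_j)=\sigma\text{ and }h_j(y_j)=0\text{ for all }j\},\\
L&:=M\cup\{\langle y_1,\dots,y_m\rangle\mid\text{some }y_j\text{ is good}\}.
\end{aligned}
$$

A finite automaton for $M$ has to remember a position, a permutation and a bit. So $M$ has a CNF-grammar with $n=O(mq)$ nonterminals. The word $\langle z^r,\dots,z^r\rangle$ belongs to $M$ if $f(z)=1$, and it lies outside $L$ if $f(z)=0$.

*Claim 1.* $L$ has breadth at most $32$.

*Proof of Claim 1.* Let $x_1,\dots,x_k$ and $c_1,\dots,c_k$ satisfy (2), with $k\ge3$. Any two of the words are distinct and are accepted by a common context. So all of them are non-empty and occupy the same interval $I$ of positions. Each $c_i$ occupies the remaining positions.

At most two blocks are *cut*, that is, meet both $I$ and its complement. For our contexts $c$ and words $x$, we have $c\odot x\in L$ if and only if one of five conditions holds:

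1. a block outside $I$ is good;
2. a block inside $I$ is good;
3. the first cut block exists and is good;
4. the second cut block exists and is good;
5. $c\odot x\in M$.

We show that each condition has the form "$\alpha(c)$ and $\beta(x)$ are defined and equal", for partial functions $\alpha$ and $\beta$. This is clear for conditions 1 and 2, which concern one side only.

Consider a cut block. If its part inside $I$ has length at least $p$, this part contains a position for each variable. Otherwise it contains at most one position for each variable, and since $r\ge2$, the part outside $I$ contains one for each. In both cases, one of the two parts can be completed to at most one good block. So conditions 3 and 4 say that the other part equals a value determined by this one.

In condition 5, an uncut block restricts one side only. For a cut block $y_j=uv'u'$, where $v'$ is the part inside $I$, the requirement is
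$$\gamma(v')=\gamma(u)^{-1}\sigma\,\gamma(u')^{-1}\qquad\text{and}\qquad h_j(v')=h_j(u)+h_j(u').$$
Here $\gamma$ and $h_j$ are evaluated on the positions of the respective parts. So condition 5 is an equation between two tuples, one determined by $x$ and one by $c$.

Code the values of these functions by positive integers. Replace an undefined $\alpha_s(c)$ by $-1$ and an undefined $\beta_s(x)$ by $-2$. By (2), the $k\times k$ matrix with entries
$$\prod_{s=1}^5\big(\alpha_s(c_i)-\beta_s(x_j)\big)$$
is diagonal with non-zero diagonal, so it has rank $k$. Expanding the product writes it as a sum of $2^5$ matrices of rank at most one. Hence $k\le32$.

*Claim 2.* Choose the $h_j$ independently and uniformly among the forms that vanish on $W$. Then any fixed word that has no good block belongs to $L$ with probability at most $2^{-m}$.

*Proof of Claim 2.* The word can belong to $L$ only if it is well-formed and belongs to $M$. If one of its blocks is in $W$, then this block is not good, so its $\gamma$-value is not $\sigma$, and the word is not in $M$. If no block is in $W$, the bits $h_j(y_j)$ are independent and uniform.

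We can now learn $f$. Let $T$ bound the running time of the assumed algorithm for $n$ as above, $\ell=mq$, and given $\varepsilon,\delta$. Since $T$ is polynomial in $m,q,1/\varepsilon,1/\delta$, there is a polynomially bounded $m$ with $T2^{-m}\le\delta$.

Run the algorithm for at most $T$ steps. Turn each example $z$ for $f$ into $\langle z^r,\dots,z^r\rangle$, with the same label. Answer a membership query by "yes" if and only if the word is well-formed and has a good block. This takes at most $m$ queries to $f$.

The simulated run does not depend on the $h_j$. By Claim 2, for random $h_j$ all its answers are correct for $L$, except with probability at most $T2^{-m}\le\delta$. In that case it coincides with the true run on $L$ that has the same examples and random choices. By Claim 1, for every choice of the $h_j$ the true run succeeds with probability at least $1-\delta$.

So with probability at least $1-2\delta$, the output satisfies (i), and it satisfies (ii) for the grammar of $M$. The transformed distribution has all its positive words in $M$ and all its negative words outside $L$. Hence the output predicts $f$ with error at most $2\varepsilon$, contrary to [2]. ∎

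## 5 Conclusion

We have described a syntactic analysis by concept arithmetic. The value of a word is a meet of products of concepts, and these concepts are joins of values found in examples. If $\mathcal B(L)$ omits a fixed finite poset, such an analysis can be learned in polynomial time with substitution tests, under every distribution on words of bounded length. Up to a small error, it covers whatever any small context-free grammar for a part of $L$ covers, whether or not $L$ itself is context-free. Under (C), the context-free languages cannot be learned in this way unless some poset is forbidden.

Two questions remain open. Our hypotheses are conjunctive grammars, because (4) combines different factorizations of a word, and we do not know whether context-free hypotheses can be found as efficiently. Nor do we know whether membership queries can replace substitution tests in Corollary 2, where $L$ itself has a small context-free grammar. By Theorem 4, a proof would have to use that this grammar generates all of $L$, and not only the positive examples.

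## Appendix 1

We collect some ways of bounding the breadth.

**Proposition 4.**

*(i) Regular languages have finite breadth. The breadth of $L_1\cap L_2$ is at most the sum of the breadths of $L_1$ and $L_2$.*

*(ii) If words that share a context share all their contexts, that is, if $L$ is substitutable [7], then $L$ has breadth at most $2$.*

*(iii) Let $\mu$ be a homomorphism from $\Sigma^*$ to the $r\times r$ matrices over a field, and let $\varphi$ be a linear form on these matrices. Then $\{w\mid\varphi(\mu(w))=0\}$ has breadth at most $r^2$.*

*(iv) For homomorphisms $\varphi,\psi:\Sigma^*\to(\mathbb Z,+)$, the language $\{w\mid\varphi(w)=0\text{ or }\psi(w)>0\}$ has breadth at most $2$.*

*(v) Suppose there are a partition of $\Sigma^*$ and real-valued functions $\varphi_1,\dots,\varphi_r$ such that each non-empty set $\{c\}^\triangleleft$ has the form $\{x\in U\mid\varphi_s(x)\le\theta\}$, for some class $U$, index $s$ and number $\theta$. Then $L$ has breadth at most $\max(2,r)$.*

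*Proof.* Let $x_1,\dots,x_k$ and $c_1,\dots,c_k$ satisfy (2).

(i) The $x_i$ lie in distinct syntactic congruence classes, and a regular language has finitely many. For the intersection, divide the indices according to whether $c_i\odot x_i\in L_1$. Those for which this fails give independent words for $L_1$, and the others give independent words for $L_2$.

(ii) If $k\ge3$, then $x_1$ and $x_2$ share $c_3$ but not $c_1$.

(iii) The linear form that $c_i$ induces on the matrices vanishes at $\mu(x_j)$ exactly when $j\ne i$. So the $\mu(x_j)$ are linearly independent.

(iv) Suppose $k\ge3$ and $\psi(x_1)\le\psi(x_2)\le\psi(x_3)$. For $j<i\le3$ we have $\psi(c_i\odot x_j)\le\psi(c_i\odot x_i)\le0$, and hence $\varphi(c_i\odot x_j)=0\ne\varphi(c_i\odot x_i)$. For $i=3$ this gives $\varphi(x_1)=\varphi(x_2)$, and for $i=2$ it gives $\varphi(x_1)\ne\varphi(x_2)$.

(v) If $k\ge3$, any two of the words share a context. So they all lie in one class $U$, which is the class of every $c_i$. The sets $\{c_i\}^\triangleleft$ are pairwise incomparable, so no two of them use the same function. ∎

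Read a word as a numeral with non-zero digits. The difference between the numerals $w$ and $w^R$ has the form $\varphi(\mu(w))$, and so does the difference between the numerals $u$ and $v$ in a word $w=u\#v$. By (i) and (iii), the palindromes and the language $\{u\#u\}$ have finite breadth. Products of differences of letter counts also have this form, which covers the inherently ambiguous language $\{a^ib^jc^k\mid i=j\text{ or }j=k\}$.

For the Dyck language over $\{a,b\}$, reduce a word to $b^ia^j$ by deleting factors $ab$. A context that accepts some word prescribes $j-i$ and an upper bound on $i$. So the breadth is at most $2$, by (v).

Bounded breadth does not bound the length of chains, not even by a polynomial in the word length.

*Example 1.* Let $\mathrm{val}(x)$ be the value of a binary numeral, and consider the context-free language
$$L=\{x\#y^R\mid x,y\in\{0,1\}^*,\ |x|=|y|,\ \mathrm{val}(x)\le\mathrm{val}(y)\}.$$
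The contexts $(\lambda,\#y^R)$ with $|y|=k$ define a chain of $2^k$ concepts.

A context that contains $\#$ and accepts some word prescribes the length of its fillers $x$, together with an upper bound on $\mathrm{val}(x)$ or on $-\mathrm{val}(x^R)$. A context $(u,v^R)$ without $\#$ accepts exactly the words $x\#y^R$ with $|x|-|y|=|v|-|u|$ and
$$2^{-|x|}\big(\mathrm{val}(x)-\mathrm{val}(y)\big)\le2^{|u|-|v|}\,\mathrm{val}(v)-\mathrm{val}(u).$$
So $L$ has breadth at most $3$, by (v).

## Appendix 2

The following example is of the kind that Kanazawa and Yoshinaka use to separate classes of languages. We include a proof to show that Corollary 2 reaches a language outside the classes of [5, 12, 13, 16, 22].

*Example 2.* The language
$$L=\{a^ib^jc^k\mid i,j,k\ge1,\ \ j=k\text{ or }j>i\}$$
is context-free. It has finite breadth by Proposition 4(i) and (iv).

Let $\mathcal E$ be the closure of the finite languages and the sets $\{(u,v)\}^\triangleleft$ under Boolean operations, concatenation and star. We show that no context-free grammar for $L$ admits sets $X_A\in\mathcal E$ that are closed under its rules and satisfy $X_S\subseteq L$. By (1), a grammar with the FCP would admit such sets.

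First, $X\cap\{b,c\}^*$ is regular for every $X\in\mathcal E$. For $X=\{(u,v)\}^\triangleleft$, consider the regular set of all $x\in\{b,c\}^*$ with $uxv\in a^+b^+c^+$. Its words with more than $|uv|$ letters $b$ all belong to $X$. For each smaller number of $b$'s, either all of its words belong to $X$ or at most one does. So $X\cap\{b,c\}^*$ is regular, and this property is preserved by the operations that define $\mathcal E$.

Suppose that a grammar and sets $X_A$ as above exist. Let $s$ bound the number of states of automata for the sets $X_A\cap\{b,c\}^*$. Let $p$ be the constant of Ogden's lemma [18] for the grammar, and take $j>p+s$. Mark the first $p$ letters $b$ of $w=a^jb^jc^j$. By Ogden's lemma, $w=uvxyz$ with
$$S\Rightarrow^*uAz,\qquad A\Rightarrow^*vAy,\qquad A\Rightarrow^*x,$$
where $vy$ contains a marked position.

Each of $v$ and $y$ is a power of a single letter, since pumping stays inside $a^+b^+c^+$. Let $\alpha,\beta,\gamma$ be the numbers of $a$'s, $b$'s and $c$'s in $vy$, so that $\beta>0$. If $\beta\ne\gamma$, then pumping up requires $\beta>\alpha$ and pumping down requires $\beta<\alpha$. Hence $\beta=\gamma$, $v\in b^+$ and $y\in c^+$.

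As $v$ contains a marked position, the word $vxy\in X_A\cap\{b,c\}^*$ begins with more than $s$ letters $b$. So we can delete $e\ge1$ of them and remain in $X_A$. Since $uX_Az\subseteq X_S\subseteq L$, it follows that $a^jb^{j-e}c^j\in L$, which is false.
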